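# Robust PCA at Nearly Full Rank from Long Gaussian Streams with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust PCA when an adversary may change a fraction $\rho$ of the entries in every sample and in every coordinate. Existing polynomial-time guarantees restrict the rank to $O(1/\rho)$. We show that a long stream raises this limit to nearly the ambient dimension $p$. Suppose the clean samples are Gaussian, with any covariance, on an unknown $r$-dimensional subspace with a restricted isometry property that random subspaces satisfy. For fixed small $\rho$, a polynomial-time algorithm recovers the samples and the subspace to any accuracy. It needs $O(r^2\log r)$ samples if $r\le(1-C\sqrt\rho)p$, and $r^{O(\log(1/\rho))}$ samples if $r\le(1-C\rho\log(1/\rho))p$. Up to the constant $C$, the second range is that of $\ell_1$ decoding with a *known* subspace. The algorithm stores these initial samples, then cleans later ones online from a $p\times r$ basis. For recovering the samples, the codimension is optimal up to a factor $O(\log(1/\rho))$. At rank proportional to $p$, about $r^2$ samples are necessary under the planted sparse vector conjecture.

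## 1 Introduction

Robust PCA separates observations $\mathbf z_t=\mathbf x_t+\mathbf s_t\in\mathbb R^p$ into clean samples from an unknown $r$-dimensional subspace and sparse corruptions. Feng, Xu & Yan (2013) studied it on a stream, where the number of samples can greatly exceed the dimension. They learn a basis and clean each arriving sample by regression on it, with the aim of matching batch Principal Component Pursuit (PCP). Their experiments reach rank $p/4$ and corruption fractions close to one half.

Constant corruption fractions at large rank are understood mainly for randomly located corruptions. Occlusions and sensor failures need not be random. For arbitrary locations, with at most a fraction $\rho$ in each row and column, the guarantees we know of require $r=O(1/\rho)$. PCP itself fails once $r$ exceeds about $1/\rho^2$, however many samples it receives (Theorem 3).

The situation is very different if the subspace is known. For a random subspace, $\ell_1$ regression corrects any $\rho p$ errors up to rank $(1-C\rho\log(1/\rho))p$ (Candès & Tao, 2005). The streaming setting therefore suggests a question: **can a long stream replace knowledge of the subspace?**

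We prove that it can, for Gaussian samples. The table compares the guarantees for fixed small $\rho$, a uniformly random subspace and adversarial corruptions.

| Method | Rank allowed | Samples |
|---|---|---|
| Hsu et al. (2011); Netrapalli et al. (2014) | $O(1/\rho)$ | more do not improve the bound |
| Theorem 1 with $k=1$ | $(1-C\sqrt\rho)\,p$ | $O(r^2\log r)$ |
| Theorem 1 with $k\approx\log(1/\rho)$ | $(1-C\rho\log(1/\rho))\,p$ | $r^{O(\log(1/\rho))}$ |
| $\ell_1$ regression, subspace known | $(1-C\rho\log(1/\rho))\,p$ | not applicable |

The adversary may see all the clean data. The condition number and the corruption magnitudes enter only the running time, and only logarithmically.

The idea is as follows. Let $Q$ project onto the orthogonal complement of the subspace. If an estimate $Y$ has a sparse error, then the rows of $QY$ carry too much energy at the few times when that error is active. We do not know $Q$, and no efficient test of its restricted isometry property is known at these ranks. On a long stream, however, a convex constraint can forbid such concentration in time *for all $Q$ at once*. We measure this constraint against the Gram matrix of the current estimate. It then tightens automatically in the directions orthogonal to the subspace, and each round halves the error.

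There are two limitations. The initial block of samples is stored, so the $O(pr)$ memory of Feng et al. is reached only afterwards. The algorithm also solves large semidefinite programs, and its constants are not practical.

## 2 Related Work

**Robust PCA.** For random supports, Candès et al. (2011) tolerate a constant corruption fraction at rank within logarithmic factors of the dimension. Arbitrary supports were treated by Chandrasekaran et al. (2011), Hsu et al. (2011), Netrapalli et al. (2014) and Yi et al. (2016). The best of these bounds is $\rho=O(1/r)$. They assume only incoherence, and block-diagonal matrices show that the bound is tight under that assumption alone. Our hypotheses are of a different kind.

For streams, Narayanamurthy & Vaswani (2018) allow a constant fraction per coordinate, but still only $O(1/r)$ per sample. Coordinate-level adversaries also appear in Liu et al. (2021) and in the literature surveyed by Hubert et al. (2026).

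**Ideas that we use.** The trimming step is the sparsification operator of Yi et al. (2016). Our condition on the subspace is the restricted isometry property of Candès & Tao (2005), whose lower half is the subspace regularity of Kelner et al. (2023). Our condition on the samples is a matrix form of resilience (Steinhardt et al., 2018). We verify it by sum-of-squares moment arguments of the type developed by Barak et al. (2012), Hopkins & Li (2018), Kothari et al. (2018) and Bakshi & Kothari (2020). The robust estimators in that line of work need most samples to be intact, whereas here every sample may be corrupted.

Zhu et al. (2022) project onto a moment-bounded class to remove perturbations that affect all samples. What is new here is the self-tightening convex program (4.2), and the proof that it contracts without ever testing the subspace.

## 3 Problem Formulation

### 3.1 Notation

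We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{op}$ for the operator norm. The letters $C,c$ denote positive absolute constants. The first $n$ observations form the matrix

$$Z=X+S+N\in\mathbb R^{p\times n},\tag{3.1}$$

where $N$ is dense noise. The problem is to recover $X$.

Put $a=\lfloor\rho p\rfloor$ and $b=\lfloor\rho n\rfloor$. The matrix $S$ is **$\rho$-sparse**: its support $\Omega$ has at most $a$ positions in each column and $b$ in each row. We fix a power of two $k\ge1$ and assume throughout that $\rho\le1/3$, $a\ge1$ and $b\ge2k$. Set

$$\theta=k\rho^{\,1-1/(2k)},\qquad\delta=10^{-5}.$$

We always have $\theta\ge\rho\log(1/\rho)$. For $k=1$ we have $\theta=\sqrt\rho$. For $\log(1/\rho)\le k<2\log(1/\rho)$ we have $\theta\le4\rho\log(1/\rho)$.

### 3.2 Checks and certificates

**Definition 1** [Check] An orthogonal projector $Q$ on $\mathbb R^p$ is an $(m,\gamma,\kappa)$-*check* if

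$$\gamma\|\mathbf v\|^2\le\|Q\mathbf v\|^2\le\kappa\gamma\|\mathbf v\|^2$$

for every $\mathbf v$ with at most $m$ nonzero entries. Here $m$ is a positive integer, $0<\gamma\le1$ and $\kappa\ge1$.

Next, let $w_1,\dots,w_n$ be indeterminates, and identify polynomials modulo $w_t^2=w_t$. Let $\mathcal K$ be the cone of matrix polynomials

$$\sum_jF_j(w)F_j(w)^T+\Big(3b-\sum_tw_t\Big)\sum_jF'_j(w)F'_j(w)^T,$$

where $F_j,F_j'$ are vectors of polynomials and each term has degree at most $8k$. Write $A\sqsubseteq B$ if $B-A\in\mathcal K$. We use the same notation for scalars.

**Definition 2** [Certificate] Let $Y$ have columns $\mathbf y_1,\dots,\mathbf y_n$. The pair $(Y,M)$ is *certified* if $\sum_tw_t\mathbf y_t\mathbf y_t^T\sqsubseteq M$. A matrix $X$ is *$\eta$-certifiable* if $(X,\eta^2XX^T)$ is certified.

Certified pairs have three properties.

* **(P1)** $\sum_{t\in T}\mathbf y_t\mathbf y_t^T\preceq M$ whenever $|T|\le3b$. To see this, evaluate at the indicator of $T$.
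* **(P2)** $(LY,M')$ is certified for every matrix $L$ and every $M'\succeq LML^T$.
* **(P3)** The certified pairs form a convex set. Indeed, for $\bar{\mathbf y}=\lambda\mathbf y+(1-\lambda)\mathbf y'$,
$$w_t\big(\lambda\mathbf y\mathbf y^T+(1-\lambda)\mathbf y'\mathbf y'^T-\bar{\mathbf y}\bar{\mathbf y}^T\big)=\lambda(1-\lambda)\,w_t^2(\mathbf y-\mathbf y')(\mathbf y-\mathbf y')^T\in\mathcal K.$$

By (P1), every vector $\mathbf f$ in the row space of an $\eta$-certifiable matrix satisfies

$$\|\mathbf f_T\|\le\eta\|\mathbf f\|\qquad\text{for }|T|\le3b.\tag{3.2}$$

## 4 Algorithm solving Problem (3.1)

Each round has a trimming step and a convex step.

Given an estimate $Y$, let $\Gamma$ be the set of positions at which $|Z-Y|$ is both among the $2a$ largest entries of its column and among the $2b$ largest of its row. Ties are broken arbitrarily. Define $\mathrm{Trim}(Y)$ to equal $Y$ on $\Gamma$ and $Z$ elsewhere.

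As a convex substitute for sparse matrices of norm at most $\varepsilon$, we use

$$\mathcal B(\varepsilon)=\Big\{E:\ \|E\|\le\varepsilon,\ \ \sum_t\|E_{:,t}\|_1^2\le3a\varepsilon^2,\ \ \sum_i\|E_{i,:}\|_1^2\le3b\varepsilon^2\Big\}.\tag{4.1}$$

This is the ball of radius $\varepsilon$ in a norm. Given $W$ and $\varepsilon$, the convex step looks for $(Y',E,D)$ such that

$$\begin{aligned}&E\in\mathcal B(\varepsilon),\qquad\|W-Y'-E\|\le\eta\varepsilon,\\&D\succeq0,\qquad\operatorname{Tr}D\le4\eta^2\varepsilon^2,\\&\big(Y',\ 2\eta^2(WW^T+D)\big)\text{ is certified.}\end{aligned}\tag{4.2}$$

The matrix $D$ lets the estimate acquire directions that $W$ has missed.

---

**Algorithm 1** Recovery of the initial block

**Input:** $Z$, parameters $\rho,k,\eta$, number of rounds $J$.

Set $Y_0=0$ and $\varepsilon_j=2^{3-j}\|Z\|$. For $j=0,\dots,J-1$:

1. Set $W=\mathrm{Trim}(Y_j)$.
2. If $\|W-Y_j\|>\varepsilon_j$, or if (4.2) is infeasible for $\varepsilon=\varepsilon_j$, return $\hat X=Y_j$.
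3. Otherwise take any solution of (4.2) and set $Y_{j+1}=Y'$.

**Return** $\hat X=Y_J$.

---

For the rest of the stream we keep only a basis of $\hat U$, the span of the top $r$ left singular vectors of $\hat X$. Each later observation is cleaned by

$$\hat{\mathbf x}\in\arg\min_{\mathbf u\in\hat U}\|\mathbf z-\mathbf u\|_1.\tag{4.3}$$

**Running time.** The function $\min\{\nu:(Y,M+\nu I)\text{ is certified}\}$ is convex, and it is the value of a semidefinite program of size $(pn)^{O(k)}$. The dual program ranges over linear functionals that are nonnegative on $\mathcal K$ and equal $1$ at $I$. This set is bounded because the variables are Boolean. Averaging the normalized trace over all $w$ with at most $4k<3b$ ones gives a strictly feasible point.

The ellipsoid method (Grötschel et al., 1988) therefore either shows that (4.2) is infeasible or solves it to tolerance $\nu$. It takes time polynomial in $(pn)^k$, the input length and $\log(1/\nu)$. Lemma 3 leaves a factor of two to absorb this tolerance, so we argue with exact solutions. Rounding of the input can be included in $N$.

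## 5 Main Results

For a failure probability $\beta\in(0,1/2)$, our condition on the number of samples is

$$n\ \ge\ \big(C(r+\log(n/\beta))\big)^{2k}\log(2r/\beta).\tag{5.1}$$

**Theorem 1** [Recovery at nearly full rank] Let $U\subset\mathbb R^p$ have dimension $r\ge1$. Suppose that the projector $Q$ onto $U^\perp$ is an $(m,\gamma,\kappa)$-check with

$$m\ge C\kappa\rho p,\qquad\gamma\ge C\kappa\theta.\tag{5.2}$$

Let the columns of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is any covariance with range $U$. Assume (5.1) and $N=0$, and run Algorithm 1 with $\eta^2=30\theta$. With probability at least $1-\beta$ over $X$, the following hold simultaneously for all $\rho$-sparse $S$.

1. $\|\hat X-X\|\le2^{1-J}\|Z\|$.
2. The projector $\hat Q$ onto $\hat U^\perp$ satisfies $\|\hat Q-Q\|_{op}\le\xi:=2^{2-J}\|Z\|/\sigma_r(X)$.
3. Suppose $\xi\le\sqrt\gamma/2$. For every $\mathbf x\in U$ and every $\mathbf z$ differing from $\mathbf x$ in at most $\rho p$ coordinates, (4.3) gives $\|\hat{\mathbf x}-\mathbf x\|\le5\sqrt p\,\xi\|\mathbf x\|$.

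Moreover, there is an absolute constant $C'$ such that the following holds whenever $r\le(1-C'\theta)p$. With probability at least $1-2e^{-c(p-r)}$, a uniformly random $U$ satisfies (5.2) with $\kappa=4$ and $\gamma=(p-r)/(2p)$.

Theorem 1 follows from a deterministic result in which rank does not appear.

**Theorem 2** [Competing with every check] Let $X$ be $\eta$-certifiable with $\eta>0$, let $S$ be $\rho$-sparse, and let $N$ be arbitrary. For every $(m,\gamma,\kappa)$-check $Q$ with

$$m\ge\kappa a/\delta,\qquad\eta^2\le\delta^2\gamma/\kappa,\tag{5.3}$$

the output of Algorithm 1 satisfies

$$\|\hat X-X\|\le7\max\Big\{\frac{\eta\|QX\|}{\delta\gamma},\ \frac{\|N\|}{\eta}\Big\}+2^{1-J}\|Z\|.$$

The algorithm is not given $Q$. Theorem 2 also gives stability to dense noise.

**Corollary 1** [Dense noise] Let $U$ satisfy (5.2) with $\kappa=4$ and $\gamma=(p-r)/(2p)$, and let $\Sigma$ have range $U$. Each of the following holds with probability at least $1-2\beta$ for all $\rho$-sparse $S$, up to the additive term $2^{1-J}\|Z\|$.

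1. Let $X$ and $n$ be as in Theorem 1 and take $\eta=\delta\sqrt\gamma/2$. Then $\|\hat X-X\|\le C\|N\|/\sqrt\gamma$ for every $N$.
2. Let $X$ have independent $\mathcal N(0,\Sigma+\sigma^2I)$ columns and let $N=0$. Assume (5.1) with $p$ in place of $r$, and take $\eta^2=30\theta$. Then $\|\hat X-X\|\le C\sigma\sqrt{pn\,\theta/\gamma}$.

For $k\approx\log(1/\rho)$, the second claim gives squared error $O(\sigma^2\rho p\log(1/\rho)/\gamma)$ per sample. This is the usual rate for sparse regression with the known design $Q$ (Raskutti et al., 2011).

**Theorem 3** [Limits] Let $N=0$.

1. If $p-r+1\le a$, some $\rho$-sparse corruption leaves the Gaussian sample $\mathbf x_1$ undetermined, even given $\Sigma$.
2. If $X$ has rank $r>pn/(ab)$, there is a $\rho$-sparse $S$ such that $(X,S)$ does not minimize $\|X'\|_*+\lambda\|S'\|_1$ subject to $X'+S'=Z$, for any $\lambda>0$.
3. Let $\mathbf v\in\mathbb R^{p+n}$ have independent entries, each $\mathcal N(0,2/\rho)$ with probability $\rho/2$ and zero otherwise. Let $B=[\mathbf v,G]\,O$, where $G\in\mathbb R^{(p+n)\times r}$ is standard Gaussian, $O$ is a uniformly random orthogonal matrix, and all three are independent. From $B$, one matrix product gives $Z=X+S$, where $X$ has independent Gaussian columns on a uniformly random $r$-dimensional subspace and $S=\mathbf v_1\mathbf v_2^T$. Here $\mathbf v_1$ and $\mathbf v_2$ are the first $p$ and last $n$ entries of $\mathbf v$. The matrix $S$ is $\rho$-sparse with probability at least $1-2e^{-\rho\min(p,n)/6}$.

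Finding or detecting $\mathbf v$ from $B$ is the planted sparse vector problem (Barak et al., 2014). For fixed $\rho$ it is conjectured to be intractable when $r\ge(p+n)^{1/2+c}$, for any fixed $c>0$. Mao & Wein (2021) give low-degree evidence for this. Under the conjecture, at rank proportional to $p$, no polynomial-time algorithm achieves the recovery in Theorem 1 from $r^{2-c}$ samples.

## 6 Proof of Lemma 1

Trimming turns a small error into one that is both small and sparse.

**Lemma 1** [Trimming] Suppose $\|Y-X\|\le\varepsilon/4$ and $\|N\|\le\varepsilon/8$. Then $W=\mathrm{Trim}(Y)$ satisfies $\|W-Y\|\le\varepsilon$ and

$$W=X+S'+N',\qquad\|S'\|\le\varepsilon,\qquad\|N'\|\le\|N\|,$$

where $S'$ has at most $3a$ nonzero entries per column and $3b$ per row. In particular, $S'\in\mathcal B(\varepsilon)$.

*Proof.* Put $R=Z-Y$ and $F=X+N-Y$. Then $R=F$ outside $\Omega$, and $\|F\|\le3\varepsilon/8$.

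Take $(i,t)\in\Omega\setminus\Gamma$. Suppose it is not among the $2a$ largest entries of its column. At least $a$ of those entries lie outside $\Omega$, so $R_{it}^2\le\|F_{:,t}\|^2/a$. Each column contains at most $a$ such positions, so together they contribute at most $\|F\|^2$. The same bound holds for the positions that fail the row test.

Since $W-Y$ vanishes on $\Gamma$ and equals $R$ elsewhere,

$$\|W-Y\|^2\le3\|F\|^2\le(0.65\,\varepsilon)^2.$$

Hence $\|W-X\|\le\varepsilon$. Let $S'$ be the restriction of $W-X$ to $\Omega\cup\Gamma$. Outside this set $W-X=N$, and we let $N'$ be that restriction. Finally, $S'\in\mathcal B(\varepsilon)$ by the Cauchy–Schwarz inequality. $\square$

## 7 Proof of Lemma 2

The first claim below uses the row constraint in (4.1). The second is the standard block decomposition from compressed sensing, and will be used with the column constraint.

**Lemma 2** [Row and column inequalities]

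1. If $(Y,M)$ is certified and $E\in\mathcal B(\varepsilon)$, then $|\langle E,QY\rangle|\le2\varepsilon\sqrt{\operatorname{Tr}(QM)}$ for every orthogonal projector $Q$.
2. If $Q$ is an $(m,\gamma,\kappa)$-check, then $\|\mathbf v\|\le\|Q\mathbf v\|/\sqrt\gamma+2\sqrt{\kappa/m}\,\|\mathbf v\|_1$ for every $\mathbf v\in\mathbb R^p$.

*Proof.*

**Proof of the first claim**

Let $\mathbf q_i$, $\mathbf e_i$ and $\mathbf f_i=Y^T\mathbf q_i$ be the $i$-th rows of $Q$, $E$ and $QY$. By (P1), the $3b$ entries of $\mathbf f_i$ of largest magnitude have Euclidean norm at most $\mu_i:=(\mathbf q_i^TM\mathbf q_i)^{1/2}$. Every other entry therefore has magnitude at most $\mu_i/\sqrt{3b}$. Thus

$$|\langle\mathbf e_i,\mathbf f_i\rangle|\le\big(\|\mathbf e_i\|+\|\mathbf e_i\|_1/\sqrt{3b}\big)\mu_i.$$

Sum over $i$, and use the Cauchy–Schwarz inequality, (4.1) and $\sum_i\mu_i^2=\operatorname{Tr}(QM)$.

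**Proof of the second claim**

Split $\mathbf v$ into blocks $\mathbf v_0,\mathbf v_1,\dots$ of $m$ entries each, in decreasing order of magnitude. For $j\ge1$ we have $\|\mathbf v_j\|\le\|\mathbf v_{j-1}\|_1/\sqrt m$. Hence $\sum_{j\ge1}\|\mathbf v_j\|\le\|\mathbf v\|_1/\sqrt m$. Definition 1 gives

$$\sqrt\gamma\,\|\mathbf v_0\|\le\|Q\mathbf v_0\|\le\|Q\mathbf v\|+\sqrt{\kappa\gamma}\sum_{j\ge1}\|\mathbf v_j\|.$$

The claim follows from $\|\mathbf v\|\le\sum_{j\ge0}\|\mathbf v_j\|$ and $\kappa\ge1$. $\square$

## 8 Proof of Lemma 3

This is the central step. Under the hypotheses of Theorem 2, define

$$\varepsilon_*=\max\Big\{\frac{\eta\|QX\|}{\delta\gamma},\ \frac{\|N\|}{\eta}\Big\}.$$

Note that (5.3) implies $\eta\le\delta\sqrt\gamma\le\delta$, $\ \eta\sqrt{\kappa\gamma}\le\delta\gamma$ and $m\ge3a$.

**Lemma 3** [Contraction] Assume the hypotheses of Theorem 2. Let $\varepsilon\ge\varepsilon_*$, $\|Y-X\|\le\varepsilon/4$ and $W=\mathrm{Trim}(Y)$. Then:

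1. $\|W-Y\|\le\varepsilon$, and (4.2) is feasible.
2. Every solution of (4.2) satisfies $\|Y'-X\|\le\varepsilon/16$.

*Proof.* Since $\|N\|\le\eta\varepsilon\le\varepsilon/8$, Lemma 1 applies. It gives $\|W-Y\|\le\varepsilon$ and $W=X+S'+N'$, with $S'\in\mathcal B(\varepsilon)$ and $\|N'\|\le\eta\varepsilon$.

**Proof of the first claim**

Let $\Pi$ be the $n\times n$ projector onto the row space of $X$. We show that

$$Y'=X,\qquad E=S',\qquad D=(S'+N')\,\Pi\,(S'+N')^T$$

is feasible. The first line of (4.2) is immediate.

A row $\mathbf e$ of $S'$ has at most $3b$ nonzero entries. By (3.2),

$$\|\Pi\mathbf e\|^2=\langle\mathbf e,\Pi\mathbf e\rangle\le\eta\|\mathbf e\|\,\|\Pi\mathbf e\|.$$

Hence $\|S'\Pi\|\le\eta\varepsilon$, and $\operatorname{Tr}D=\|(S'+N')\Pi\|^2\le4\eta^2\varepsilon^2$.

Next, $X=X\Pi=W\Pi-(S'+N')\Pi$. Therefore

$$XX^T\preceq2W\Pi W^T+2D\preceq2(WW^T+D).$$

Since $(X,\eta^2XX^T)$ is certified, (P2) gives the last line of (4.2).

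**Proof of the second claim**

Let $(Y',E,D)$ be any solution, and put $\Delta=Y'-X$. Comparing the two decompositions of $W$ gives

$$\Delta=E^*+N^*,\qquad E^*=S'-E\in\mathcal B(2\varepsilon),\qquad\|N^*\|\le2\eta\varepsilon.$$

Because $Q$ is an orthogonal projector,

$$\|Q\Delta\|^2=\langle E^*,QY'\rangle-\langle E^*,QX\rangle+\langle N^*,Q\Delta\rangle.\tag{8.1}$$

We bound the three terms in turn. The columns of $S'$ have at most $3a\le m$ nonzero entries, so

$$\|QW\|\le\|QX\|+\sqrt{\kappa\gamma}\,\varepsilon+\eta\varepsilon.$$

Together with $\eta\|QX\|\le\delta\gamma\varepsilon$, this yields

$$\eta\big(\|QW\|+2\eta\varepsilon\big)\le\delta\gamma\varepsilon+\delta\gamma\varepsilon+3\delta^2\gamma\varepsilon\le3\delta\gamma\varepsilon.$$

Apply the first claim of Lemma 2 to the certified pair in (4.2). Since $\operatorname{Tr}(QD)\le4\eta^2\varepsilon^2$,

$$|\langle E^*,QY'\rangle|\le4\sqrt2\,\eta\varepsilon\big(\|QW\|+2\eta\varepsilon\big)\le17\delta\gamma\varepsilon^2.$$

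The same claim, applied to $(X,\eta^2XX^T)$, gives

$$|\langle E^*,QX\rangle|\le4\varepsilon\eta\|QX\|\le4\delta\gamma\varepsilon^2.$$

The last term of (8.1) is at most $\frac12\|Q\Delta\|^2+2\delta^2\gamma\varepsilon^2$. Substituting the three bounds, we obtain

$$\|Q\Delta\|\le7\sqrt{\delta\gamma}\,\varepsilon,\qquad\text{and hence}\qquad\|QE^*\|\le(7\sqrt\delta+2\delta)\sqrt\gamma\,\varepsilon.$$

Now apply the second claim of Lemma 2 to each column of $E^*$. By Minkowski's inequality, (4.1) and (5.3),

$$\|E^*\|\le\frac{\|QE^*\|}{\sqrt\gamma}+2\sqrt{\frac\kappa m}\cdot2\varepsilon\sqrt{3a}\le(14\sqrt\delta+2\delta)\,\varepsilon.$$

Thus $\|\Delta\|\le(14\sqrt\delta+4\delta)\varepsilon\le\varepsilon/16$. $\square$

## 9 Proof of Theorem 2

*Proof.* By (3.2), the restriction of $X$ to $\Omega$ has norm at most $\eta\|X\|$. Outside $\Omega$ we have $X=Z-N$. Therefore

$$\|Y_0-X\|=\|X\|\le\frac{\|Z\|+\|N\|}{1-\eta}\le\frac{\varepsilon_0/8+\delta\varepsilon_*}{1-\delta}\le\frac14\max\{\varepsilon_0,\varepsilon_*\}.$$

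As long as $\varepsilon_j\ge\varepsilon_*$, Lemma 3 and induction show that round $j$ does not stop the algorithm and that $\|Y_{j+1}-X\|\le\varepsilon_{j+1}/4$. If this covers all $J$ rounds, the error is at most $\varepsilon_J/4=2^{1-J}\|Z\|$.

Otherwise let $j_*$ be the first index with $\varepsilon_{j_*}<\varepsilon_*$. Then $\|Y_{j_*}-X\|\le\varepsilon_*/4$. In every completed round, the stopping test and (4.2) ensure

$$\|Y_{j+1}-Y_j\|\le\|Y_{j+1}-W\|+\|W-Y_j\|\le3\varepsilon_j.$$

The remaining rounds therefore move the estimate by at most $6\varepsilon_{j_*}$ in total. The final error is at most $7\varepsilon_*$. $\square$

## 10 Proof of Lemma 4

The length of the stream is used only in the following lemma.

**Lemma 4** [Long Gaussian streams are certifiable] Let $X$ have independent $\mathcal N(0,\Sigma)$ columns with $\operatorname{rank}\Sigma\le r$, and assume (5.1). With probability at least $1-\beta$, $X$ is $\eta$-certifiable for every $\eta\ge\sqrt{30\theta}$.

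*Proof.* Write $X=LG$, where $G\in\mathbb R^{r\times n}$ has standard Gaussian columns $\mathbf g_t$. Let $\operatorname{avg}$ denote the average over $t$, and put

$$\alpha=\frac{3b}n,\qquad\Xi_t=\mathbf g_t\mathbf g_t^T-I,\qquad\tau=4k\,\alpha^{1-1/(2k)}.$$

**Moments of quadratic forms**

Let $H$ be a symmetric matrix of indeterminates. In this step, $f\le_{sos}f'$ means that $f'-f$ is a sum of squares in the entries of $H$. We show that, with probability at least $1-2\beta/3$,

$$\operatorname{avg}\langle\Xi_t,H\rangle^{2k}\le_{sos}(4k)^{2k}\|H\|^{2k}.\tag{10.1}$$

By Wick's formula, $\mathbb E\langle\Xi_1,H\rangle^{2k}$ is a sum of at most $(4k-1)!!\le(2k)^{2k}$ products $\prod_l\operatorname{Tr}H^{j_l}$, where $j_l\ge2$ and $\sum_lj_l=2k$. An even number of the $j_l$ are odd. We can therefore write $j_l=d_l+d_l'$ with $d_l,d'_l\ge1$ and $\sum_ld_l=\sum_ld_l'=k$.

Lagrange's identity gives $\|AB\|^2\le_{sos}\|A\|^2\|B\|^2$ for matrices of polynomials. Hence

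$$\prod_l\operatorname{Tr}H^{j_l}=\Big\langle\bigotimes_lH^{d_l},\bigotimes_lH^{d'_l}\Big\rangle\le_{sos}\frac12\prod_l\|H^{d_l}\|^2+\frac12\prod_l\|H^{d_l'}\|^2\le_{sos}\|H\|^{2k}.$$

This proves $\mathbb E\langle\Xi_1,H\rangle^{2k}\le_{sos}(2k)^{2k}\|H\|^{2k}$.

To pass to the sample, regard $\boldsymbol\zeta_t=\Xi_t^{\otimes k}$ as a vector of dimension $r^{2k}$, and let $\Lambda=I+\mathbb E\,\boldsymbol\zeta_1\boldsymbol\zeta_1^T$. Put $R=2r+3\log(3n/\beta)$. By Lemma 6, all $\|\mathbf g_t\|^2\le R$ with probability at least $1-\beta/3$. The positive semidefinite matrices

$$\mathbf 1\{\|\mathbf g_t\|^2\le R\}\ \Lambda^{-1/2}\boldsymbol\zeta_t\boldsymbol\zeta_t^T\Lambda^{-1/2}$$

have operator norm at most $(2R)^{2k}$ and mean at most $I$. Lemma 5 and (5.1) then give $\operatorname{avg}\boldsymbol\zeta_t\boldsymbol\zeta_t^T\preceq2\Lambda$, outside a further event of probability $\beta/3$. Evaluating this quadratic form at $H^{\otimes k}$ proves (10.1), since $2((2k)^{2k}+1)\le(4k)^{2k}$.

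**Hölder's inequality in the cone**

For polynomials $f_t$, we have modulo $w_t^2=w_t$

$$\alpha\operatorname{avg}(w_tf_t^2)-(\operatorname{avg}w_tf_t)^2=(\alpha-\operatorname{avg}w_t)\operatorname{avg}\big((w_tf_t)^2\big)+\frac1{2n^2}\sum_{t,t'}\big(w_tw_{t'}(f_t-f_{t'})\big)^2.\tag{10.2}$$

Let the $f_t$ be linear in $w$. We claim that for $q=2,4,8,\dots,2k$,

$$(\operatorname{avg}w_tf_t)^q\sqsubseteq\alpha^{q-1}\operatorname{avg}(w_tf_t^q).\tag{10.3}$$

The case $q=2$ is (10.2). Both sides of (10.3) are sums of squares modulo $w_t^2=w_t$. Multiplying their difference by their sum therefore shows that (10.3) may be squared. Applying (10.2) to the polynomials $f_t^q$ then gives the case $2q$. At level $q$, every polynomial that is squared has degree at most $q+1$. All terms thus have degree at most $4k+3\le8k$.

**A scalar certificate**

Now substitute $H=\operatorname{avg}w_t\Xi_t$, and put $h=\|H\|^2$ and $f_t=\langle\Xi_t,H\rangle$. Then $h=\operatorname{avg}w_tf_t$. By (10.3), the identity $1-w_t=(1-w_t)^2$ and (10.1),

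$$h^{2k}\sqsubseteq\alpha^{2k-1}\operatorname{avg}f_t^{2k}\sqsubseteq\tau^{2k}h^k.$$

For $u=h/\tau^2$, this says that $u^k-u^{2k}\in\mathcal K$. Consider the identity

$$k(1-u)=(u^k-u^{2k})+(u^k-1)^2+\big(u^k-1-k(u-1)\big).$$

The last bracket is zero for $k=1$. For even $k$ it is a nonnegative univariate polynomial, and hence a sum of squares. It follows that $h\sqsubseteq\tau^2$.

**The matrix certificate**

Let $\mathbf h_i$ be the columns of $H$, and let $\mathbf e_l$ be the coordinate vectors. Then

$$hI-H^2=\sum_i\big(\|\mathbf h_i\|^2I-\mathbf h_i\mathbf h_i^T\big)=\sum_i\sum_{l<l'}(H_{li}\mathbf e_{l'}-H_{l'i}\mathbf e_l)(H_{li}\mathbf e_{l'}-H_{l'i}\mathbf e_l)^T\in\mathcal K.$$

Consequently,

$$2\tau(\tau I-H)=(\tau I-H)^2+(\tau^2-h)I+(hI-H^2)\in\mathcal K.$$

Since $\operatorname{avg}w_t\mathbf g_t\mathbf g_t^T=H+(\operatorname{avg}w_t)I$, the pair $(G,\,n(\tau+\alpha)I)$ is certified.

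By Lemma 6 and (5.1), $GG^T\succeq\frac n2I$ with probability at least $1-\beta/3$. By (P2), the pair $(X,\,2(\tau+\alpha)XX^T)$ is then certified. Finally, $\alpha\le3\rho$ gives $2(\tau+\alpha)\le30\theta$. $\square$

## 11 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We work on the event of Lemma 4, which does not depend on $S$. For $C$ large enough, (5.2) implies (5.3) with $\eta^2=30\theta$.

**Proof of the first claim**

Apply Theorem 2 with $QX=0$ and $N=0$.

**Proof of the second claim**

Almost surely $X$ has rank $r$ and column space $U$. By Weyl's inequality,

$$\|\hat QX\|_{op}\le\sigma_{r+1}(\hat X)+\|\hat X-X\|\le2\|\hat X-X\|.$$

The spaces $U$ and $\hat U$ have equal dimension. Hence

$$\|\hat Q-Q\|_{op}=\|\hat Q(I-Q)\|_{op}\le\|\hat QX\|_{op}/\sigma_r(X)\le\xi.$$

**Proof of the third claim**

If $\xi\le\sqrt\gamma/2$, then $\hat Q$ is an $(m,\gamma/4,9\kappa)$-check. Let $T$ be the support of $\mathbf z-\mathbf x$. By the second claim of Lemma 2, every $\mathbf u\in\hat U$ satisfies

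$$\|\mathbf u_T\|_1\le\sqrt a\,\|\mathbf u\|\le6\sqrt{\kappa a/m}\,\|\mathbf u\|_1\le\tfrac14\|\mathbf u\|_1.$$

Put $\mathbf x'=(I-\hat Q)\mathbf x$, so that $\|\mathbf x-\mathbf x'\|\le\xi\|\mathbf x\|$, and take $\mathbf u=\hat{\mathbf x}-\mathbf x'$. The inequality $\|\mathbf z-\hat{\mathbf x}\|_1\le\|\mathbf z-\mathbf x'\|_1$ implies

$$\|\mathbf u_{T^c}\|_1-\|\mathbf u_T\|_1\le2\|\mathbf x-\mathbf x'\|_1.$$

Thus $\|\mathbf u\|_1\le4\sqrt p\,\xi\|\mathbf x\|$, and the claim follows.

**Random subspaces**

Take $m=\lceil4C\rho p\rceil$, with $C$ as in (5.2). Recall that $\theta\ge\rho\log(1/\rho)$. For $C'$ large enough, the condition $p-r\ge C'\theta p$ therefore implies both the hypothesis of Lemma 7 and $(p-r)/(2p)\ge4C\theta$. $\square$

*Proof of Corollary 1.* In the first claim, (5.2) gives $\eta^2=\delta^2\gamma/4\ge30\theta$. Lemma 4 and Theorem 2 therefore apply, with $QX=0$.

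For the second claim, apply Lemma 4 with rank $p$. The variable $\|QX\|^2$ is $\sigma^2$ times a $\chi^2$ variable with $n(p-r)=2\gamma pn$ degrees of freedom. By Lemma 6 and (5.1), it is at most $10\sigma^2\gamma pn$ with probability at least $1-\beta$. Substitute this bound into Theorem 2. $\square$

## 12 Proof of Theorem 3

*Proof.*

**Proof of the first claim**

By dimension counting, $U$ contains a nonzero vector $\mathbf u$ supported on the first $p-r+1$ coordinates. The adversary sets these coordinates of the first sample to zero. Given $Z$ and $\Sigma$, the conditional law of $\mathbf x_1$ is a Gaussian whose support contains a line parallel to $\mathbf u$.

**Proof of the second claim**

Let $S$ be the indicator of an $a\times b$ block. If $(X,S)$ is optimal, there is a matrix $A\in\partial\|X\|_*\cap\lambda\,\partial\|S\|_1$. The first membership gives $\|A\|_{op}\le1$ and $\|A\|^2\ge r$. The second says that all entries of $A$ have magnitude at most $\lambda$ and that $A$ equals $\lambda$ on the block. Hence $r\le\lambda^2pn$ and $\lambda^2ab\le1$, so $r\le pn/(ab)$.

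**Proof of the third claim**

Split $B$ and $G$ into their first $p$ and last $n$ rows, and set

$$Z=B_1B_2^T=G_1G_2^T+\mathbf v_1\mathbf v_2^T.$$

The range of $G_1$ is a uniformly random subspace. Given $G_1$, the columns of $X=G_1G_2^T$ are independent $\mathcal N(0,G_1G_1^T)$ vectors. By Chernoff's bound, $\mathbf v_1$ has more than $\rho p$ nonzero entries with probability at most $e^{-\rho p/6}$. The same holds for $\mathbf v_2$ with $n$ in place of $p$. $\square$

## 13 Technical Lemmas

**Lemma 5** [Matrix Chernoff bound, Tropp 2012] Let $A_1,\dots,A_n$ be independent positive semidefinite $d\times d$ matrices with $\|A_t\|_{op}\le L$ and $\sum_t\mathbb EA_t\preceq\mu I$. Then

$$\mathbb P\Big(\Big\|\sum_tA_t\Big\|_{op}\ge2\mu\Big)\le d\,(e/4)^{\mu/L}.$$

**Lemma 6** [Laurent & Massart 2000; Davidson & Szarek 2001] Let $x>0$. A $\chi^2$ variable with $d$ degrees of freedom exceeds $2d+3x$ with probability at most $e^{-x}$. If $G$ is an $r\times n$ standard Gaussian matrix with $r\le n$, then $\sigma_r(G)<\sqrt n-\sqrt r-x$ with probability at most $e^{-x^2/2}$.

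**Lemma 7** [Baraniuk et al. 2008, with the concentration bound of Dasgupta & Gupta 2003] Let $Q$ project onto a uniformly random $d$-dimensional subspace of $\mathbb R^p$. If $m\le p$ and $d\ge Cm\log(ep/m)$, then $Q$ is an $(m,\,d/(2p),\,4)$-check with probability at least $1-2e^{-cd}$.

## 14 Conclusions

For Gaussian samples on a subspace with the restricted isometry property, a polynomially long stream lets robust PCA remove a small constant fraction of adversarial corruptions at nearly full rank. Two questions remain open. The first is whether the initial block can be processed in polynomial time with $O(pr)$ memory. The second is whether codimension $O(\rho\log(1/\rho))\,p$ can be reached with only about $r^2$ samples.
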